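\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Linear Q-Learning Can Diverge Under Every Sampling Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The divergence of Q-learning with linear function approximation is usually attributed to the sampling distribution, and in policy evaluation a suitable distribution always removes it. This paper determines when the same is true for Q-learning. With $k\ge2$ actions and discount factor $\gamma$, every finite Markov decision process (MDP) with linear features admits a stabilizing distribution if and only if $\gamma^2k\le1$. For each $\gamma>1/\sqrt k$, we construct one MDP and one feature matrix that defeat all sampling distributions. Whichever distribution is used, the joint spectral radius of the switching family exceeds one at every step-size. The mean recursion, projected Q-value iteration, and periodic target updates have geometrically divergent trajectories, and the sampled algorithm diverges with positive probability for every reward. Moreover, every rule that selects the distribution from the current parameter has a spurious equilibrium for some reward whose optimal Q-function is exactly representable. With $m$ features, the critical discount factor is of order $\min\{k,m\}^{-1/2}$.
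\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins} converges in finite discounted Markov decision processes (MDPs) when it stores one value for each state-action pair. With linear function approximation it can diverge~\cite{baird}. The standard explanation is the combination of approximation, bootstrapping, and off-policy data~\cite{suttonbarto}, and it suggests a remedy: change the distribution of the data. For policy evaluation this remedy always works, because temporal-difference (TD) learning is stable under the stationary distribution of the evaluated policy~\cite{tvr97}. For Q-learning, the switching system theory of Lee and Lim~\cite{leelim} explains what a distribution has to achieve. The mean error switches among a family of matrices indexed by policies, and it converges if the joint spectral radius (JSR) of this family is less than one. Each matrix can be stabilized by its own sampling distribution. The question is whether one distribution can always stabilize the whole family, or at least the switching that the algorithm actually generates.

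In this paper, we answer this question for every number of actions $k\ge2$ and every discount factor $\gamma$. A stabilizing distribution always exists if $\gamma^2k\le1$, which is the easy direction. Our main result is that, whenever $\gamma^2k>1$, there is an instance on which linear Q-learning diverges under \emph{every} sampling distribution (Theorems~\ref{thm:det} and~\ref{thm:stoch}). The distribution may be chosen with full knowledge of the transitions, features, and rewards, and it need not come from a behavior policy. Two actions and $\gamma=0.71$ are enough. On the same instance, no rule that chooses the distribution as a function of the current parameter makes the projected Bellman equation identify the optimal Q-function for all realizable rewards (Theorem~\ref{thm:spurious}). Thus the JSR certificate can be met on all instances exactly when the algorithm can be stabilized on all instances (Corollary~\ref{cor:main}). We also determine the dependence on the feature dimension up to a constant factor (Theorem~\ref{thm:dim}).

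The construction uses $K$ nearly orthogonal feature vectors that are linearly dependent. Whatever the distribution, one of them is sampled least, and its fitted value is essentially an extrapolation from the others. This extrapolation amplifies a particular pattern of targets by almost $\sqrt K$. The Bellman maximum locates the amplified value in about $\log_kK$ transitions and regenerates the pattern. The resulting feedback loop has gain about $\gamma^{\log_kK}\sqrt K$, which is large exactly when $\gamma^2k>1$. The main difficulty is that the distribution also sets the learning speed of every part of the loop, and the pattern must survive all choices of these speeds.

\section{Related Work}
The classical counterexamples~\cite{baird,tvr96} prescribe an unfavorable distribution. Methods that repair the distribution for a fixed target policy include~\cite{kolter,emphatic,vdl}, and its effect on Q-iteration is studied empirically in~\cite{fu}. Sufficient conditions on the behavior policy for linear Q-learning were given by Melo, Meyn, and Ribeiro~\cite{melo} and by Chen et al.~\cite{chen}. The condition in~\cite{chen} compares $\gamma^2\E[\max_aQ(s,a)^2]$ with $\E[Q(s,a)^2]$ and holds for uniformly random actions when $\gamma^2k<1$. The value $1/\sqrt k$ is therefore already associated with that sufficient condition. Other certificates use diagonal dominance~\cite{limlee} or the JSR, with or without target updates~\cite{leelim,leetarget}. Failure of a certificate does not imply divergence, as~\cite[Example~4]{leelim} shows.

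Meyn~\cite{meyn} and Liu, Xie, and Zhang~\cite{liu} proved boundedness under nearly greedy behavior policies that depend on the parameter. Our divergence results show that no fixed distribution can replace such policies in general. The closest negative results are those of Mehta and Meyn~\cite{mehtameyn}. They give an example that is unstable under a particular fixed policy, and a realizable example with two projected Bellman solutions under greedy and nearly greedy policies. Here a single instance serves for all fixed distributions and all parameter-dependent rules.

Exponential lower bounds under linear realizability~\cite{weisz,zanette} concern the amount of data needed when the MDP is unknown. Our question is different, since the model is known and the data are unlimited. The square-root amplification of errors by nearly orthogonal features is taken from~\cite{du,lattimore}. The construction also uses the inner-product bent function~\cite{rothaus} and the classical representation of parity as a sum of threshold functions; see, for example,~\cite{hajnal}.

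\section{Preliminaries}

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The all-ones vector is $\one$, the indicator of a statement $E$ is $\one\{E\}$, and $\circ$ is the entrywise product. A vector is \emph{substochastic} if its entries are nonnegative and sum to at most one.

\subsection{Linear Q-Learning}
An \emph{instance} consists of a finite state space, $k$ actions, a transition matrix $P$ with rows $P(\cdot\mid s,a)$, a discount factor $\gamma\in(0,1)$, and a feature matrix $\Phi$ of full column rank $m$ with rows $\phi(s,a)^\top$. A reward $r(s,a,s')$ has expected reward vector $R$ and maximum absolute value $R_{\max}$. It is \emph{realizable} if the optimal Q-function $Q^\star$ lies in the range of $\Phi$. A \emph{sampling distribution} is a probability vector $d$ on state-action pairs with positive entries. We write
\[
D:=\diag(d),\qquad \Sigma:=\Phi^\top D\Phi,\qquad V_\theta(s):=\max_a\phi(s,a)^\top\theta .
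\]
Given independent samples $(s_t,a_t)\sim d$ and $s_t'\sim P(\cdot\mid s_t,a_t)$, linear Q-learning is
\begin{equation}\label{eq:sampled}
\theta_{t+1}=\theta_t+\alpha_t\phi(s_t,a_t)\bigl(r(s_t,a_t,s_t')+\gamma V_{\theta_t}(s_t')-\phi(s_t,a_t)^\top\theta_t\bigr).
\end{equation}
The deterministic step-sizes $\alpha_t\in(0,1]$ are \emph{admissible} if $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The mean update direction is
\[
g(\theta):=\Phi^\top DR+g_0(\theta),\qquad g_0(\theta):=\Phi^\top D(\gamma PV_\theta-\Phi\theta).
\]
The map $g_0$ is positively homogeneous, and $g(\theta)=0$ is the projected Bellman equation. Fixed positive weights on the state-action pairs, such as importance weights, only change $d$ and the scale of $g$.

\subsection{Deterministic Iterations}
A \emph{gain} is a positive definite matrix $W$ that is a polynomial in $\Sigma$. We consider
\begin{equation}\label{eq:det}
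\theta_{t+1}=\theta_t+Wg(\theta_t).
\end{equation}
The gain $W=\alpha I$ gives deterministic linear Q-learning, and $W=\Sigma^{-1}$ gives projected Q-value iteration. If $\alpha\|\Sigma\|<2$, then $W=\alpha\sum_{j=0}^{T-1}(I-\alpha\Sigma)^j$ is a gain. It describes deterministic linear Q-learning with a target parameter that is refreshed every $T$ steps.

\subsection{Switching Family and Joint Spectral Radius}
For a deterministic policy $\pi$, let $(\Pi^\pi Q)(s):=Q(s,\pi(s))$ and
\[
H_\pi:=\Phi^\top D(\gamma P\Pi^\pi-I)\Phi,\qquad \mathcal A_\alpha:=\{I+\alpha H_\pi\}_\pi .
\]
The JSR of this family is $\rho(\mathcal A_\alpha):=\lim_{t\to\infty}\max_{A_1,\dots,A_t\in\mathcal A_\alpha}\|A_t\cdots A_1\|^{1/t}$. We use two facts from~\cite[Proposition~1, Theorem~1, and Appendix~A]{leelim}. First, for all $\theta,\theta'$, we have $g(\theta)-g(\theta')=H(\theta-\theta')$ for some convex combination $H$ of the matrices $H_\pi$. Second, if $\rho(\mathcal A_\alpha)<1$, then $g$ has a unique zero and deterministic linear Q-learning converges to it exponentially.

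\begin{example}
In~\cite[Example~7]{leelim} there are two states and one action, both states move to state $2$, $\gamma=0.9$, and $\Phi=(1,10)^\top$. Hence $H_\pi=8d_1-10d_2$. The distribution $d=(0.9,0.1)$ used there is unstable, whereas every $d$ with $d_1<5/9$ gives $\rho(\mathcal A_\alpha)<1$ for small $\alpha$. The instance of Section~\ref{sec:construction} admits no repair of this kind.
\end{example}

\section{Stabilization for Small Discount Factors}
The next proposition gives the positive direction. Its two main estimates are standard: they underlie the condition of~\cite{chen} and the Kiefer--Wolfowitz theorem~\cite{kw}. We include a proof that also covers reducible MDPs and the boundary case.

\begin{proposition}\label{prop:positive}
Suppose that $\gamma^2k\le1$ or $\gamma^2m<1$. Then there are a sampling distribution and $c>0$ such that
\begin{equation}\label{eq:negative}
\theta^\top H_\pi\theta\le-c\|\theta\|^2\qquad\text{for all }\theta,\pi .
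\end{equation}
For this distribution, $\rho(\mathcal A_\alpha)<1$ for all small $\alpha>0$. For every reward, initial parameter, and admissible step-sizes, \eqref{eq:sampled} converges almost surely to the unique zero of $g$.
\end{proposition}

\begin{proof}
For a unit vector $\theta$ and a policy $\pi$, put $Q=\Phi\theta$ and $Q'=\gamma P\Pi^\pi Q$, so that $\theta^\top H_\pi\theta=d^\top\bigl(Q\circ(Q'-Q)\bigr)$. The convex hull of the vectors $Q\circ(Q'-Q)$ is compact. If it misses the nonnegative orthant, strict separation gives a nonzero $d\ge0$ satisfying~\eqref{eq:negative}. A small perturbation and normalization make $d$ a sampling distribution.

Otherwise there is a finitely supported random pair $(\theta,\pi)$ with $\E[Q(i)Q'(i)]\ge\nu(i):=\E[Q(i)^2]$ for every state-action pair $i$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:moments}
\nu(i)\le\E[Q'(i)^2]\le\gamma^2\sum_sP(s\mid i)\,\E\bigl[\max_aQ(s,a)^2\bigr].
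\end{equation}
Let $\bar\nu:=\max_i\nu(i)>0$. The last expectation is at most $\sum_a\nu(s,a)\le k\bar\nu$. It is also at most $m\bar\nu$, because $Q(j)^2\le\nu(j)\,\theta^\top M^+\theta$ almost surely, where $M^+$ is the pseudoinverse of $M=\E[\theta\theta^\top]$. This contradicts~\eqref{eq:moments} if $\gamma^2\min\{k,m\}<1$.

If $\gamma^2k=1$, equality must hold throughout~\eqref{eq:moments} on $J:=\{i:\nu(i)=\bar\nu\}$. Hence every pair at a possible successor state of $i\in J$ belongs to $J$, and $\E[(Q'(i)-Q(i))^2]\le0$ on $J$. Therefore $\max_J|Q|\le\gamma\max_J|Q|$ almost surely, contradicting $\bar\nu>0$. This proves~\eqref{eq:negative}.

It follows that $\max_\pi\|I+\alpha H_\pi\|<1$ for small $\alpha$, so $\rho(\mathcal A_\alpha)<1$. The unique zero $\theta^\star$ of $g$ satisfies $(\theta-\theta^\star)^\top g(\theta)\le-c\|\theta-\theta^\star\|^2$. The sampled update grows at most linearly in $\theta$, so the Robbins--Siegmund theorem~\cite{rs}, applied to $\|\theta_t-\theta^\star\|^2$, gives almost sure convergence.
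\end{proof}

When $\gamma^2k\le1$ and the uniformly random policy has a positive stationary state-action distribution, that distribution works for all features. Indeed, it gives $\|Q'\|_D\le\gamma\sqrt k\|Q\|_D$ in the $D$-weighted norm, and hence $Q^\top D(Q'-Q)\le-\frac12\|Q'-Q\|_D^2<0$ for $Q\ne0$.

\section{Construction of the Instance}\label{sec:construction}

\subsection{Features That Extrapolate Under Every Weighting}
Let $q=2^l$, and let $X:=\F_q^n\times\F_q^n$, which has $K:=q^{2n}$ elements. For $x=(x',x'')\in X$, put $B(x):=x'\cdot x''$. Let $\psi(a):=(-1)^{\Tr a}$, where $\Tr:\F_q\to\F_2$ is the field trace. For $i,j\in X$, define
\begin{equation}\label{eq:C}
C_{ij}:=q^{-n}\sum_{a\in\F_q\setminus\{0\}}\psi\bigl(aB(i+j)\bigr)=q^{-n}\bigl(q\one\{B(i+j)=0\}-1\bigr).
\end{equation}
The first lemma constructs the feature vectors and identifies the vector at which a given weighting extrapolates.

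\begin{lemma}\label{lem:frame}
For every $b\ge0$, there are vectors $(v_i)_{i\in X}$ in a Euclidean space of dimension at most $K$ such that
\[
v_i^\top v_j=\one\{i=j\}+C_{ij}+b,\qquad \sum_iv_iv_i^\top\succeq qI,
\]
and such that $v_i^\top\vartheta=1$ for all $i$ has a solution $\vartheta$. Given positive weights $\delta_i$, let $x$ minimize $\delta_i$ and put $\Sigma_0:=\sum_i\delta_iv_iv_i^\top$. Then
\begin{equation}\label{eq:least}
\Sigma_0\succeq q\delta_xI,\qquad \sum_i\delta_iv_i(C_{ix}+b)=(\Sigma_0-\delta_xI)v_x .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $G:=I+C+b\one\one^\top$ is a convolution on $X$, so the characters $j\mapsto\psi(\omega'\cdot j'+\omega''\cdot j'')$, $\omega\in X$, form an eigenbasis. For $a\ne0$,
\[
q^{-n}\sum_{j\in X}\psi(aj'\cdot j''+\omega'\cdot j'+\omega''\cdot j'')=\psi\bigl(B(\omega)/a\bigr),
\]
because the sum over $j'$ vanishes unless $aj''=\omega'$. The eigenvalue of $G$ at $\omega$ is therefore $q\one\{B(\omega)=0\}+bK\one\{\omega=0\}$. Thus $G\succeq0$, its nonzero eigenvalues are at least $q$, and $\one$ belongs to its range. Write $G=UU^\top$ with $U$ of full column rank, and let $v_i^\top$ be the rows of $U$. This proves the first assertions. Both parts of~\eqref{eq:least} follow, the second from $C_{ix}+b=v_i^\top v_x-\one\{i=x\}$.
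\end{proof}

By~\eqref{eq:least}, the weighted least-squares fit of the targets $(C_{ix}+b)_i$ has value at least $1-1/q$ at $x$, although every target has magnitude at most $q^{1-n}+b$.

\subsection{Producing the Targets with Two Actions}
The entries of $C$ are sums of parities. The next lemma produces a parity as an average of two-action maxima. The identity is exact on a cone with nonempty interior. This is what allows the target pattern to keep its shape when its inputs are learned at different speeds.

Let $N\ge4$ be a power of two. A \emph{codeword} is a vector $w\in\{1,2\}^N$ with $w_{2j-1}+w_{2j}=3$ for $j\le N/2$. It encodes $N/2$ bits and satisfies $\|w\|^2=5N/2$. For $f\in\{\pm1\}^N$, define
\[
\chi_f(w):=\prod_{e=1}^Nf_e^{w_e},\qquad \calC_w:=\{L(w+\Delta):L\ge0,\ \|\Delta\|_1\le1/6\}.
\]
The $j$th pair contributes $f_{2j-1}$ or $f_{2j}$ to $\chi_f$, according to the $j$th bit. Hence $(-1)^{\ell}$ has the form $\chi_f$ for every $\F_2$-affine function $\ell$ of the bits.

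\begin{lemma}\label{lem:decode}
There is $A\in[1,43N^3]$ with the following property. For each $f\in\{\pm1\}^N$, there are a finite substochastic vector $(p_\iota)$ and substochastic vectors $c_\iota,c_\iota'\in\R^N$ such that
\begin{equation}\label{eq:decode}
\sum_\iota p_\iota\max\{c_\iota^\top z,\;c_\iota'^\top z\}=\frac{A+\chi_f(w)}{100N^4}\,w^\top z
\end{equation}
for every codeword $w$ and every $z\in\calC_w$. In each maximum, one of the two forms is strictly larger throughout the interior of $\calC_w$. Every standard basis vector occurs among the $c_\iota,c'_\iota$.
\end{lemma}

\begin{proof}
Put $T:=3N/2=\one^\top w$, which is even, and $\bar z:=\one^\top z/T$. Let $t$ range over the $T$ odd integers with $|t|<T$, and put $s_t:=(-1)^{(T-1-t)/2}$. For every even $J$ with $|J|\le T$, direct summation gives
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_t\sgn(J-t)=J,\qquad -\sum_tt\sgn(J-t)=\frac{T^2-J^2}{2},\\
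\sum_ts_t\sgn(J-t)=(-1)^{(T-J)/2}-1 .
\end{gathered}
\end{equation}
Multiply $f$ entrywise by the rows of a Sylvester Hadamard matrix. This gives sign vectors $f^1=f,f^2,\dots,f^N$ with $\sum_jf^j(f^j)^\top=NI$. For a coordinate $e$, define
\[
\Gamma_{f,e}(z):=\sum_{j=1}^N\sum_t\Bigl|(f^j)^\top z-t\bar z+\tfrac14\one\{j=1\}s_tz_e\Bigr| .
\]
The integer $J_j:=(f^j)^\top w$ is even and $|J_j|\le T$. At $z=w$, the form inside the absolute value therefore has the sign of $J_j-t$ and magnitude at least $1/2$. Its coefficients have magnitude less than $3$, so it keeps this sign on $\calC_w\setminus\{0\}$. Also, $(T-J_1)/2=\sum_{e':f_{e'}=-1}w_{e'}$. By~\eqref{eq:sums}, on $\calC_w$,
\[
\Gamma_{f,e}(z)=Nw^\top z+\frac N2\bigl(T^2-\|w\|^2\bigr)\bar z+\frac{\chi_f(w)-1}{4}z_e .
\]
Let $f[e]$ be $f$ with its $e$th sign reversed. Then $\chi_{f[e]}(w)=(-1)^{w_e}\chi_f(w)$, and $3+(-1)^{w_e}=2w_e$. Hence
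\[
\sum_e\bigl(3\Gamma_{f,e}+\Gamma_{f[e],e}\bigr)(z)=\Bigl(4N^2+\frac{\chi_f(w)}2\Bigr)w^\top z+\Bigl(3N^3-\frac{10}3N^2-1\Bigr)\one^\top z .
\]
The left side has $6N^3$ absolute values, counted with multiplicity. Adding $3\one^\top z$ to each turns it into a maximum of two forms with coefficients in $[0,6]$. The coefficient of $\one^\top z$ on the right becomes $M:=21N^3-\frac{10}3N^2-1>0$. Now add
\[
M\sum_{j=1}^{N/2}\max\{z_{2j-1},z_{2j}\}=M(w-\one)^\top z .
\]
The total is $\frac12(A+\chi_f(w))w^\top z$, where $A:=8N^2+2M\le43N^3$. Factor $6N$ out of each of the first $6N^3$ maxima, so that their forms become substochastic, and divide the identity by $50N^4$. The weights then sum to $(36N^4+MN/2)/(50N^4)<1$, and~\eqref{eq:decode} follows.
\end{proof}

\subsection{The MDP}\label{sec:mdp}
Fix $k\ge2$ and $\gamma\in(0,1)$ with $\gamma^2k>1$. Then $\beta:=\log_k(1/\gamma)<1/2$. Fix $n$ with $n(1-2\beta)\ge2$. For $q=2^l$, let $N$ be the smallest power of two with $N\ge2(2n+1)l$, and set
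\[
h:=1+\lceil\log_kK\rceil,\qquad \varepsilon:=N^{-4},\qquad b:=A(q-1)q^{-n}.
\]
Take the vectors of Lemma~\ref{lem:frame} for this $b$. They have a common norm $\|v\|\ge1$. Define
\begin{equation}\label{eq:c0}
c_0:=\frac{4(1+\varepsilon)}{5N\gamma^h\|v\|^2},\qquad p:=\frac{100N^4(q-1)c_0}{\gamma q^n}.
\end{equation}
Since $c_0\le\gamma^{-h}$ and $\gamma^{-h-1}\le\gamma^{-3}q^{2n\beta}$, we have $p\le100\gamma^{-3}N^4/q$. This is the only use of $\gamma^2k>1$. Moreover, $|v_i^\top v_j|\le44N^3/q$ for $i\ne j$, and $N$ is of order $\log q$. We may therefore fix $l$ so large that
\begin{equation}\label{eq:standing}
N\ge64,\qquad 2\le h\le N,\qquad p<1,\qquad q^{-1}\le\varepsilon/2,\qquad |v_i^\top v_j|\le\varepsilon\quad(i\ne j).
\end{equation}

For $x\in X$, let $w^x$ be the codeword for the $\F_2$-coordinates of $(x',x'',B(x))$, padded with zeros. Since
\[
B(i+x)=B(i)+i'\cdot x''+x'\cdot i''+B(x),
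\]
the function $\Tr(aB(i+x))$ is affine in these bits. Hence, for each $i\in X$ and $a\ne0$, there is a sign vector $f(i,a)$ with $\chi_{f(i,a)}(w^x)=\psi(aB(i+x))$ for all $x$.

We describe the MDP through \emph{units}. A unit is a feature vector together with a substochastic next-state vector. An action is a substochastic combination of units, and its feature and next-state vector are the same combination of theirs. All remaining probability goes to a \emph{reset state}. The zero combination is the \emph{null action}. At the reset state, every action has feature zero and moves to a uniformly random state.

The parameter is $\theta=(\vartheta,z,\tau)$. A \emph{frame unit} $i\in X$ has feature $v_i$ in the block $\vartheta$, and we write $u_i:=v_i^\top\vartheta$. A \emph{code unit} $e\le N$ has as its feature the $e$th basis vector of the block $z\in\R^N$. Each \emph{tree unit} has as its feature its own basis vector in the block $\tau$. The states and transitions are as follows.
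\begin{enumerate}[(i)]
\item For each $e\le N$, there is a complete $k$-ary tree of states of depth $h-1$. Code unit $e$ moves to its root with probability one. Each nonroot state $s$ has a tree unit, with coordinate $\tau_s$, that moves to $s$ with probability one. The actions at an internal state are the tree units of its children. The unit of a leaf has \emph{level} $1$, and levels increase toward the root.
\item In each tree, $K$ leaves are labelled bijectively by $X$. At leaf $j$ of tree $e$, one action is $w^j_e/2$ times frame unit $j$. All other actions at leaves are null.
\item For each $(i,a)$ and each term $\iota$ of~\eqref{eq:decode} with $f=f(i,a)$, there is a \emph{decoding state}. Its actions are the combinations $c_\iota,c'_\iota$ of code units, with one repeated if $k>2$. Frame unit $i$ moves to this state with probability $p\,p_\iota/(q-1)$.
\end{enumerate}
The features span all three blocks, so $\Phi$ has full column rank. Every state leads to the reset state with positive probability under every policy. Thus every policy induces an irreducible and aperiodic chain on the states. The instance does not depend on a sampling distribution or a reward.

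\section{Analysis of the Deterministic Iterations}
Throughout this section and the next, we use the instance of Section~\ref{sec:mdp} and an arbitrary sampling distribution $d$.

\subsection{Block Form of the Mean Update}
Every action uses a single frame unit, a single tree unit, or only code units. Hence $\Sigma$ is block diagonal. Its blocks are $\Sigma_0=\sum_i\delta_iv_iv_i^\top$, a positive definite code block $\Sigma_1$, and a positive scalar $\delta_s$ for each tree unit. Here $\delta_i>0$ is the sum of $c^2d(s,a)$ over the pairs whose action is a multiple $c$ of frame unit $i$.

The \emph{target} $y$ of a unit is $\gamma$ times the inner product of its next-state vector with $V_\theta$. Since $V_\theta$ vanishes at the reset state, the blocks of $g_0(\theta)$ are
\begin{equation}\label{eq:blocks}
\sum_i\delta_iv_iy_i-\Sigma_0\vartheta,\qquad \Sigma_1(y_{\rm code}-z),\qquad \delta_s(y_s-\tau_s).
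\end{equation}
Fix $x\in X$ minimizing $\delta_i$, and write $w:=w^x$, $\hat w:=w/\|w\|$, and $\hat v:=v_x/\|v\|$. If $z\in\calC_w$, then \eqref{eq:C}, \eqref{eq:decode}, and~\eqref{eq:c0} give
\[
y_i=\frac{\gamma p}{100N^4}\Bigl(A+\frac{q^nC_{ix}}{q-1}\Bigr)w^\top z=c_0(C_{ix}+b)\,w^\top z .
\]
Therefore, by~\eqref{eq:least},
\begin{equation}\label{eq:rankone}
\sum_i\delta_iv_iy_i=c_0(w^\top z)(\Sigma_0-\delta_xI)v_x,\qquad z\in\calC_w .
\end{equation}
A tree unit is \emph{active} if its state lies on the path from a root to the leaf labelled $x$. Each tree has $h-1$ active units.

A gain $W$ has blocks $W_0,W_1,W_s$ that commute with the corresponding blocks of $\Sigma$. For $\lambda\ge0$, define
\[
F_0:=(\Sigma_0+\lambda W_0^{-1})^{-1}(\Sigma_0-\delta_xI),\qquad
F_1:=(\Sigma_1+\lambda W_1^{-1})^{-1}\Sigma_1,\qquad
F_s:=\frac{\delta_s}{\delta_s+\lambda/W_s}.
\]
These are symmetric with spectrum in $(0,1]$. Let $\kappa_e$ be the product of $F_s$ over the active units of tree $e$, and put
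\[
\Lambda_0(\lambda):=\hat v^\top F_0\hat v,\qquad
\Lambda_1(\lambda):=\hat w^\top F_1(\kappa\circ\hat w),\qquad
\Lambda:=(1+\varepsilon)\Lambda_0\Lambda_1 .
\]
The function $\Lambda$ is the transfer function of the feedback loop. Its constant factor comes from
\begin{equation}\label{eq:gain}
\tfrac12c_0\gamma^h\|v\|^2\|w\|^2=1+\varepsilon .
\end{equation}
By \eqref{eq:least} and~\eqref{eq:standing},
\begin{equation}\label{eq:zero}
\Lambda_0(0)\ge1-\varepsilon/2,\qquad \Lambda_1(0)=1,\qquad 1<\Lambda(0)\le1+\varepsilon .
\end{equation}

The next lemma shows that a block which loses little amplitude also causes little distortion, regardless of its conditioning.

\begin{lemma}\label{lem:shape}
Suppose that $\lambda\ge0$ and $\Lambda_0(\lambda),\Lambda_1(\lambda)\ge1-\varepsilon$. Define
\[
\vartheta_\lambda:=\frac{F_0\hat v}{\|v\|\Lambda_0},\qquad z_\lambda:=\tfrac12\gamma^hF_1(\kappa\circ w).
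\]
Then $v_x^\top\vartheta_\lambda=1$, $|v_j^\top\vartheta_\lambda|\le1/100$ for $j\ne x$, every $\kappa_e$ is at least $0.9$, and $z_\lambda$ lies in the interior of $\calC_w$.
\end{lemma}

\begin{proof}
The vectors $F_0\hat v$ and $F_1(\kappa\circ\hat w)$ have norm at most one. Expanding the squares gives
\[
\|F_0\hat v-\hat v\|^2\le2\varepsilon,\qquad \|F_1(\kappa\circ\hat w)-\hat w\|^2\le2\varepsilon .
\]
The identity $v_x^\top\vartheta_\lambda=1$ holds by definition. The first bound and~\eqref{eq:standing} imply $|v_j^\top\vartheta_\lambda|\le(\varepsilon+\sqrt{2\varepsilon})/(1-\varepsilon)\le1/100$. The second implies
\[
\|F_1(\kappa\circ w)-w\|_1\le\sqrt N\,\|w\|\sqrt{2\varepsilon}=\sqrt5/N<1/6 .
\]
Finally, $\|\kappa\circ\hat w\|\ge\Lambda_1\ge1-\varepsilon$, so $\sum_e\hat w_e^2(1-\kappa_e^2)\le2\varepsilon$. Since $\hat w_e^2\ge2/(5N)$, we obtain $1-\kappa_e^2\le5N\varepsilon$, and hence $\kappa_e\ge0.9$.
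\end{proof}

\subsection{Divergence Under Every Distribution}
We can now exhibit an unstable ray along which the Bellman maximum itself selects the unstable mode.

\begin{theorem}\label{thm:det}
Let $k\ge2$ and $\gamma^2k>1$, and consider the instance of Section~\ref{sec:mdp}. For every sampling distribution and every gain $W$, there are $\lambda>0$ and $\theta^\circ\ne0$ such that
\[
Wg_0(\theta^\circ)=\lambda\theta^\circ .
\]
Thus, for the realizable reward $r=0$, iteration~\eqref{eq:det} has the trajectory $\theta_t=(1+\lambda)^t\theta^\circ$. Moreover, $\rho(\mathcal A_\alpha)>1$ for every sampling distribution and every $\alpha>0$.
\end{theorem}

\begin{proof}
The function $\Lambda$ is continuous, $\Lambda(0)>1$, and $\Lambda(\lambda)\to0$ as $\lambda\to\infty$. Choose $\lambda>0$ with $\Lambda(\lambda)=1$. Since $0<\Lambda_0\le1$ and $|\Lambda_1|\le1$, both factors are at least $1/(1+\varepsilon)$, and Lemma~\ref{lem:shape} applies.

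Let $\theta^\circ$ have blocks $\vartheta_\lambda$ and $z_\lambda$, and define $\tau_s:=F_sy_s$ recursively from the leaves upward. A leaf labelled $j\ne x$, or an unlabelled leaf, has value in $[0,1/100]$. Leaf $x$ of tree $e$ has value $w_e/2$. By induction on the level $j$,
\begin{equation}\label{eq:levels}
0\le\tau_s\le\gamma^j/100\quad\text{for inactive units},\qquad \tau_s\ge0.45\gamma^j\quad\text{for active units}.
\end{equation}
Indeed, these bounds make the active action strictly greedy at the next level. An active coordinate is then $\gamma^jw_e/2$ times a partial product of the factors of $\kappa_e$, and this product is at least $0.9$. It follows that $y_{\rm code}=\frac12\gamma^h\kappa\circ w$, so $z_\lambda=F_1y_{\rm code}$. By~\eqref{eq:blocks}, the tree and code blocks of $g_0(\theta^\circ)=\lambda W^{-1}\theta^\circ$ hold.

By~\eqref{eq:rankone}, the frame block of this equation is $\vartheta_\lambda=c_0(w^\top z_\lambda)F_0v_x$. Since $w^\top z_\lambda=\frac12\gamma^h\|w\|^2\Lambda_1$, equation~\eqref{eq:gain} shows that the right side equals $\Lambda(\lambda)\vartheta_\lambda=\vartheta_\lambda$. This proves the first assertion, and positive homogeneity gives the trajectory.

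For $W=\alpha I$ and a policy $\pi$ greedy at $\theta^\circ$, we have $(I+\alpha H_\pi)\theta^\circ=(1+\lambda)\theta^\circ$. Hence $\rho(\mathcal A_\alpha)>1$.
\end{proof}

\subsection{Parameter-Dependent Sampling}
A \emph{sampling rule} is an arbitrary map $\theta\mapsto d_\theta$ from parameters to sampling distributions. It may depend on the instance, but not on the reward. Examples are the stationary distributions of $\epsilon$-greedy and softmax policies. An \emph{equilibrium} of the rule is a parameter $\theta$ that solves the projected Bellman equation for $d_\theta$. Some rules keep the iterates bounded~\cite{meyn,liu}. The next theorem shows that every rule has a wrong equilibrium for some realizable reward.

\begin{theorem}\label{thm:spurious}
For the instance of Section~\ref{sec:mdp}, there is a fixed parameter $\theta^\flat$ with the following property. For every sampling distribution, there is a realizable reward such that:
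\begin{enumerate}[(i)]
\item $g(\theta^\flat)=0$;
\item every policy $\pi$ greedy at $\theta^\flat$ satisfies $\|V^\star-V^\pi\|_\infty\ge\|Q^\star\|_\infty>0$, where $V^\star$ and $V^\pi$ are the optimal value function and the value function of $\pi$;
\item $\theta^\flat$ is locally exponentially stable for deterministic linear Q-learning whenever $\alpha\|\Sigma\|<2$.
\end{enumerate}
In particular, for every sampling rule, there is a realizable reward for which $\theta^\flat$ is an equilibrium and \textup{(ii)} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:frame}, there is $\vartheta^\flat$ with $v_j^\top\vartheta^\flat=-1$ for all $j$. Let $\theta^\flat:=(\vartheta^\flat,0,0)$. Every leaf has a null action, so $V_{\theta^\flat}=0$ and $g_0(\theta^\flat)=(-\Sigma_0\vartheta^\flat,0,0)$.

Fix $d$. By~\eqref{eq:zero}, Lemma~\ref{lem:shape} applies at $\lambda=0$ and gives a vector $\vartheta_0$. Put $L:=\Lambda(0)/(\Lambda(0)-1)\ge1+1/\varepsilon$. Let $\theta^\sharp$ have frame block $\vartheta^\flat+L\vartheta_0$, and set its tree and code coordinates equal to their targets, from the leaves upward. Then $u_x=L-1$, while $u_j\le L/100-1\le(L-1)/100$ for $j\ne x$. The active actions are therefore greedy, and $z=\frac12\gamma^h(L-1)w$. The tree and code blocks of $g_0(\theta^\sharp)$ vanish. By \eqref{eq:rankone} and~\eqref{eq:gain}, its frame block is
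\[
\Sigma_0\bigl[(L-1)\Lambda(0)\vartheta_0-\vartheta^\flat-L\vartheta_0\bigr]=-\Sigma_0\vartheta^\flat .
\]
Thus $g_0(\theta^\sharp)=g_0(\theta^\flat)$. Choose $R:=\Phi\theta^\sharp-\gamma PV_{\theta^\sharp}$. Then $Q^\star=\Phi\theta^\sharp$ and $g=g_0-g_0(\theta^\sharp)$, which proves (i).

Since $|u_j|\le1+L/100\le L-1$ for $j\ne x$, all entries of $Q^\star$ have magnitude at most $L-1$. Consider leaf $x$ of a tree $e$ with $w_e=2$. Its frame action has $Q^\star$-value $L-1$, and its null actions have $Q^\star$-value zero. A policy $\pi$ greedy at $\theta^\flat$ takes a null action there. At this state $V^\pi\le0$ and $V^\star=L-1=\|Q^\star\|_\infty$, which proves (ii).

Near $\theta^\flat$, all $u_j$ are negative and all leaf values vanish. Order the blocks by increasing tree level, followed by $z$ and then $\vartheta$. In one step, the deviation from $\theta^\flat$ in each block is multiplied by the corresponding block of $I-\alpha\Sigma$, which has norm less than one. It also receives a term bounded by a constant times the deviations in earlier blocks. The deviation therefore contracts in a suitably weighted maximum of the block norms, which proves (iii). For the final assertion, take $d=d_{\theta^\flat}$.
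\end{proof}

Parts (i) and (ii) concern the projected Bellman equation itself. They therefore apply to any algorithm whose rest points are the solutions of that equation, including those with target networks or matrix gains.

\section{Analysis of Sampled Linear Q-Learning}
An unstable ray does not by itself force the sampled recursion to diverge, since noise could push the iterates away from it. We first show that the ray attracts nearby directions.

Take $W=I$, let $\lambda,\theta^\circ$ be as in Theorem~\ref{thm:det}, and let $\pi$ be greedy at $\theta^\circ$. The \emph{active coordinates} are $\vartheta$, $z$, and those of the active tree units. Let $H$ be the principal submatrix of $H_\pi$ on these coordinates. A pair whose feature involves an active coordinate leads to a decoding state, the reset state, or a state on an active path. At each such state, the feature selected by $\pi$ involves only active coordinates. Hence the active part $\xi^\circ$ of $\theta^\circ$ satisfies $H\xi^\circ=\lambda\xi^\circ$.

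\begin{lemma}\label{lem:spectrum}
The number $\lambda$ is the only eigenvalue of $H$ with positive real part, and it is algebraically simple.
\end{lemma}

\begin{proof}
By~\eqref{eq:rankone}, the coupling from $z$ to $\vartheta$ in $H$ has rank one. Removing it leaves a block triangular matrix whose diagonal blocks are those of $-\Sigma_{\rm act}$, where $\Sigma_{\rm act}$ is the restriction of $\Sigma$ to the active coordinates. Extend the functions $F_0,F_1,F_s,\Lambda_0,\Lambda_1,\Lambda$ to $\re\zeta>0$ by the same formulas. The matrix determinant lemma and~\eqref{eq:gain} give
\[
\det(\zeta I-H)=\det(\zeta I+\Sigma_{\rm act})\bigl(1-\Lambda(\zeta)\bigr).
\]
We claim that
\begin{equation}\label{eq:claim}
\re\zeta>0,\quad\im\zeta>0,\quad|\Lambda_1(\zeta)|\ge1-2\varepsilon\quad\Longrightarrow\quad\im\Lambda_1(\zeta)<0 .
\end{equation}
Put $\sigma:=\im\zeta/|\zeta|$. For $\delta>0$, the number $F=\delta/(\delta+\zeta)$ satisfies
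\begin{equation}\label{eq:scalar}
\re F>0,\qquad |F|^2+|1-F|^2\le1,\qquad \im F=-\sigma|F|\,|1-F| .
\end{equation}
Let $a:=F_1\hat w$, so that $\Lambda_1=a^\top(\kappa\circ\hat w)$. Both $a$ and $\kappa\circ\hat w$ have norm at most one, and hence both have norm at least $1-2\varepsilon$. Applying~\eqref{eq:scalar} in a real orthonormal eigenbasis of $\Sigma_1$ gives
\[
\|a-\hat w\|^2\le1-\|a\|^2\le4\varepsilon,\qquad \|\im a\|\le2\sigma\sqrt\varepsilon,\qquad \im(\hat w^\top a)\le0 .
\]
As in Lemma~\ref{lem:shape}, $1-|\kappa_e|^2\le10N\varepsilon$. Thus $|\kappa_e|\ge0.9$, and each active unit of tree $e$ satisfies $|1-F_s|^2\le1-|F_s|^2\le10N\varepsilon$. Let $S_e$ be the sum of $|1-F_s|$ over these units. Since $2\le h\le N$,
\[
0<S_e\le N\sqrt{10N\varepsilon}\le1,\qquad |1-\kappa_e|\le S_e .
\]
By~\eqref{eq:scalar}, $-\arg\kappa_e=\sum_s\arcsin(\sigma|1-F_s|)\in[\sigma S_e,\pi/2]$. Hence $\im(1-\kappa_e)\ge0.9\cdot\frac2\pi\sigma S_e\ge\sigma S_e/2$. From $\Lambda_1=\hat w^\top a-\sum_e\hat w_ea_e(1-\kappa_e)$, we obtain
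\[
\im\Lambda_1\le-\sigma\sum_e\hat w_eS_e\Bigl(\frac{\hat w_e-2\sqrt\varepsilon}{2}-2\sqrt\varepsilon\Bigr)<0,
\]
because $\hat w_e\ge\sqrt{2/(5N)}>6\sqrt\varepsilon$. This proves~\eqref{eq:claim}.

The function $\Lambda_0$ is a convex combination of the functions $(\delta-\delta_x)/(\delta+\zeta)$, where $\delta>\delta_x$ ranges over the eigenvalues of $\Sigma_0$. Thus $|\Lambda_0|\le1$, $\im\Lambda_0<0$ when $\im\zeta>0$, and $\Lambda_0'<0$ on the positive axis. If $\Lambda(\zeta)=1$ and $\im\zeta>0$, then $\Lambda_1=1/((1+\varepsilon)\Lambda_0)$ has modulus at least $1-\varepsilon$ and positive imaginary part, contradicting~\eqref{eq:claim}. By conjugation, all roots in the open right half-plane are real.

At any positive root, $\Lambda_1\ge1-\varepsilon$. Applying~\eqref{eq:claim} at points approaching it vertically gives $\Lambda_1'\le0$, and therefore $\Lambda'<0$ there. Each positive root is thus a simple downward crossing, so there is only one.
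\end{proof}

The next theorem transfers this instability to the sampled algorithm. The linear stochastic approximation estimate that it uses is proved in Appendix~\ref{app:escape}.

\begin{theorem}\label{thm:stoch}
Let $k\ge2$ and $\gamma^2k>1$, and consider the instance of Section~\ref{sec:mdp}. For every sampling distribution, every reward, and every $\eta\in(0,1)$, there are a nonempty open set $\mathcal O$ and $\eta'>0$ such that, for all $\theta_0\in\mathcal O$ and all admissible step-sizes, the iterates of~\eqref{eq:sampled} satisfy
\[
\Pr\bigl(\|\theta_t\|\to\infty\bigr)>0 .
\]
This probability is at least $1-\eta$ if $\sum_t\alpha_t^2\le\eta'$.
\end{theorem}

\begin{proof}
Replace the maximum in~\eqref{eq:sampled} by the action chosen by $\pi$. The active coordinates then obey a closed recursion
\[
\xi_{t+1}=\xi_t+\alpha_t(H_t\xi_t+b_t),
\]
where the pairs $(H_t,b_t)$ are bounded, independent, and identically distributed, with $\E H_t=H$. By Lemma~\ref{lem:shape} and~\eqref{eq:levels}, we may decrease $\eta$ so that $L>0$ and $\|\xi/L-\xi^\circ\|\le\eta$ imply
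\begin{equation}\label{eq:margins}
z\in\calC_w,\quad u_x>0,\quad |u_i|\le L/50\ \ (i\ne x),\quad \tau_s\ge0.4\gamma^jL\ \text{ for active units of level }j .
\end{equation}
By Lemma~\ref{lem:spectrum}, Lemma~\ref{lem:escape} applies and provides $\eta'$ and amplitudes $L_t$. Let $\mathcal O$ consist of the parameters whose active part satisfies the initial conditions of that lemma and $\gamma^hL_0>6hR_{\max}$, and whose inactive coordinates of level $j$ have magnitude less than $\gamma^jL_0/50$. This set is open and nonempty.

Suppose first that $\sum_t\alpha_t^2\le\eta'$. With probability at least $1-\eta$, we have $L_t\to\infty$, $\bar L_t:=\max_{t'\le t}L_{t'}\le2L_t$, and~\eqref{eq:margins} for $(\xi_t,L_t)$ at all times. On this event, we show by induction that the active part of the true iterate $\theta_t$ equals $\xi_t$ and that its inactive coordinates of level $j$ satisfy
\begin{equation}\label{eq:inactive}
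|\tau_s|\le\gamma^j\bar L_t/50+jR_{\max}.
\end{equation}
Assume both statements at time $t$. The right side of~\eqref{eq:inactive} is less than $0.4\gamma^jL_t$, because $\bar L_t\le2L_t$ and $hR_{\max}<\gamma^hL_t/3$. Together with~\eqref{eq:margins}, this makes $\pi$ greedy at all decoding states and at all states on active paths. The next update of the active coordinates is therefore the linear one. An inactive coordinate is either unchanged or replaced by a convex combination of itself and a reward plus $\gamma V_{\theta_t}(s)$. If $s$ is a leaf, then $|V_{\theta_t}(s)|\le L_t/50$. Otherwise all actions at $s$ are inactive units of level $j-1$. In both cases~\eqref{eq:inactive} is preserved. Hence $\|\theta_t\|\to\infty$ on this event.

For general admissible step-sizes, choose $t_0$ with $\sum_{t\ge t_0}\alpha_t^2\le\eta'$. With positive probability, the first $t_0$ samples are all taken at the reset state, and then $\theta_{t_0}=\theta_0$. The preceding argument applies from time $t_0$.
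\end{proof}

Combining the results gives the exact boundary.

\begin{corollary}\label{cor:main}
Fix $k\ge2$ and $\gamma\in(0,1)$. For instances with these values, the following are equivalent.
\begin{enumerate}[(i)]
\item $\gamma^2k\le1$.
\item Every instance has a sampling distribution and a step-size with $\rho(\mathcal A_\alpha)<1$.
\item Every instance has a sampling distribution and admissible step-sizes for which~\eqref{eq:sampled}, with zero reward, is almost surely bounded from every initial parameter.
\item Every instance has a sampling rule such that, for every realizable reward, every equilibrium $\theta$ satisfies $\Phi\theta=Q^\star$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), Proposition~\ref{prop:positive} gives (ii) and (iii). It also gives (iv) with a constant rule, since a parameter representing $Q^\star$ is a zero of $g$. If (i) fails, then Theorems~\ref{thm:det}, \ref{thm:stoch}, and~\ref{thm:spurious} refute (ii), (iii), and (iv), respectively.
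\end{proof}

\section{Dependence on the Feature Dimension}
The instance of Section~\ref{sec:mdp} is very large. With enough actions, the trees and decoding states can be omitted, and $O(\gamma^{-2})$ states, actions, and features suffice. By Proposition~\ref{prop:positive}, this order is optimal for both actions and features.

\begin{theorem}\label{thm:dim}
If $\gamma^2\min\{k,m\}\ge2^{18}$, then there is an instance with $k$ actions, at most $m$ features, and at most $\min\{k,m\}+1$ states for which the conclusions of Theorems~\ref{thm:det} and~\ref{thm:stoch} hold. Consequently, the supremum of the discount factors at which every instance with $k$ actions and at most $m$ features has a stabilizing distribution, in the sense of Corollary~\ref{cor:main}\textup{(ii)} or \textup{(iii)}, lies between $\min\{k,m\}^{-1/2}$ and $512\min\{k,m\}^{-1/2}$.
\end{theorem}

\begin{proof}
Take $q=8$, and let $K=64^n$ be the largest power of $64$ not exceeding $\min\{k,m\}$. Then $n\ge3$ and $\gamma\sqrt K\ge64$. Put $\mu:=8/\sqrt K\le1/64$, and apply Lemma~\ref{lem:frame} with $b:=\mu+8^{-n}$. By~\eqref{eq:C}, $C_{ij}+b=2\mu c_{ij}$ with $c_{ij}\in\{\frac12,1\}$.

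We use only frame units. Besides the reset state, there is a state $s_i$ for each $i\in X$. Its actions are $c_{ij}$ times frame unit $j$, for $j\in X$, padded with null actions. Frame unit $i$ moves to $s_i$ with probability $p:=7\mu/(3\gamma\|v\|^2)<1$.

Given $d$ and $W$, define $x,F_0,\Lambda_0$ as before. On the open cone where $|u_j|<u_x/2$ for all $j\ne x$, action $x$ is strictly greedy at every $s_i$. There $y_i=\gamma pc_{ix}u_x$, and~\eqref{eq:least} gives
\[
g_0(\vartheta)=H\vartheta,\qquad H:=-\Sigma_0+\tfrac76(\Sigma_0-\delta_xI)\hat v\hat v^\top .
\]
Since $\Lambda_0(0)\ge7/8$, there is $\lambda>0$ with $\Lambda_0(\lambda)=6/7$. The vector $\vartheta^\circ:=F_0\hat v$ satisfies $WH\vartheta^\circ=\lambda\vartheta^\circ$. Because $F_0^2\preceq F_0$,
\[
\|\vartheta^\circ-\Lambda_0\hat v\|^2\le\Lambda_0-\Lambda_0^2=\Lambda_0^2/6 .
\]
At $\vartheta^\circ$ we therefore have $|u_j|/u_x\le2\mu+1/\sqrt6<1/2$, so $\vartheta^\circ$ lies in the cone. This gives the conclusions of Theorem~\ref{thm:det}.

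For $W=I$, the eigenvalues of $H$ in the open right half-plane are the roots of $\Lambda_0=6/7$, with multiplicity. The properties of $\Lambda_0$ established in Lemma~\ref{lem:spectrum} show that $\lambda$ is the only such root and is simple. Lemma~\ref{lem:escape} then keeps the sampled iterates in the cone and sends them to infinity. The reset argument in Theorem~\ref{thm:stoch} handles general admissible step-sizes. The lower bound on the supremum follows from Proposition~\ref{prop:positive}.
\end{proof}

\section{Conclusion}
A suitable sampling distribution stabilizes linear Q-learning on every instance exactly when $\gamma^2k\le1$. Above this threshold, function approximation and the Bellman maximum can produce an instability that no fixed distribution removes. Parameter-dependent sampling can restore boundedness, but it cannot exclude wrong equilibria for all realizable rewards. These results are worst-case statements, and the divergent initial parameters depend on the distribution. The stochastic results assume independent samples, and sampling schemes that use the observed rewards or the history of the iterates are not covered.

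\appendix
\section{Growth Along a Dominant Eigenvector}\label{app:escape}
This appendix proves the estimate used in Theorems~\ref{thm:stoch} and~\ref{thm:dim}.

\begin{lemma}\label{lem:escape}
Let $\xi_{t+1}=\xi_t+\alpha_t(H_t\xi_t+b_t)$, where the pairs $(H_t,b_t)$ are bounded, independent, and identically distributed, and the step-sizes are admissible. Suppose that $H:=\E H_t$ has an algebraically simple eigenvalue $\lambda>0$ and that all other eigenvalues have real part less than $\lambda$. Let $\xi^\circ$ and $\ell$ be right and left eigenvectors for $\lambda$ with $\ell^\top\xi^\circ=1$. Put $L_t:=\ell^\top\xi_t$ and $\Delta_t:=\xi_t/L_t-\xi^\circ$. For every $\eta\in(0,1)$, there is $\eta'>0$ such that, if
\[
L_0>1/\eta',\qquad\|\Delta_0\|<\eta',\qquad\sum_t\alpha_t^2\le\eta',
\]
then, with probability at least $1-\eta$, we have $L_t\to\infty$ and
\[
\|\Delta_t\|\le\eta,\qquad L_t\ge\tfrac12\max_{t'\le t}L_{t'}\qquad\text{for all }t .
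\]
\end{lemma}

\begin{proof}
The vectors $\Delta_t$ lie in the $H$-invariant subspace $\ker\ell^\top$, on which $H-\lambda I$ is Hurwitz. Choose an inner product there and $c>0$ with $\langle\Delta,(H-\lambda I)\Delta\rangle\le-c\|\Delta\|^2$. By equivalence of norms, it suffices to prove the lemma in this norm.

Let $T$ be the first time at which $\|\Delta_t\|>\eta$ or $L_t<L_0/2$. For $t<T$, we have $\|b_t\|/L_t=O(\eta')$ and $\alpha_t\le\sqrt{\eta'}$. Write $\bar\xi_t:=\xi^\circ+\Delta_t$. For small $\eta'$,
\begin{align*}
L_{t+1}/L_t&=1+\alpha_t\ell^\top H_t\bar\xi_t+O(\alpha_t\eta'),\\
\Delta_{t+1}-\Delta_t&=\alpha_t\bigl(H_t\bar\xi_t-(\ell^\top H_t\bar\xi_t)\bar\xi_t\bigr)+O(\alpha_t\eta'+\alpha_t^2).
\end{align*}
The displayed coefficients of $\alpha_t$ have conditional means $\lambda$ and $(H-\lambda I)\Delta_t$. Hence there are martingale differences $M_t,M_t'$, bounded by a constant $C$ independent of $\eta'$, such that for $t<T$,
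\begin{align}
\log L_{t+1}-\log L_t&\ge\alpha_t(\lambda-C\eta')+\alpha_tM_t-C\alpha_t^2,\label{eq:amp}\\
\|\Delta_{t+1}\|^2-\|\Delta_t\|^2&\le-\alpha_t\bigl(2c\|\Delta_t\|^2-C\eta'\bigr)+\alpha_tM'_t+C\alpha_t^2.\label{eq:dir}
\end{align}
Choose $\eta'\le\eta/2$ so that $C\eta'\le\min\{\lambda/2,\,c\eta^2/2,\,\eta^2/8\}$. By Doob's maximal inequality, after decreasing $\eta'$, the following event has probability at least $1-\eta$: all partial sums of $\alpha_tM_t\one\{t<T\}$ and of $\alpha_tM'_t\one\{t<T\}$ have magnitude at most $\eta^2/16$. We work on this event.

For finite times $t'\le t\le T$, summing~\eqref{eq:amp} gives
\begin{equation}\label{eq:growth}
\log\frac{L_t}{L_{t'}}\ge\frac\lambda2\sum_{j=t'}^{t-1}\alpha_j-\frac14 .
\end{equation}
In particular, $L_t>L_{t'}/2$. Suppose that $T<\infty$, and let $t'<T$ be the last time before $T$ with $\|\Delta_{t'}\|\le\eta/2$. The first term on the right of~\eqref{eq:dir} is at most $\eta^2/8$ at time $t'$ and is nonpositive at all later times before $T$. Summation gives $\|\Delta_T\|^2\le\eta^2/4+3\eta^2/8<\eta^2$. Neither condition defining $T$ then holds, which is a contradiction. Thus $T=\infty$, and~\eqref{eq:growth} gives the remaining assertions.
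\end{proof}

\end{document}
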